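\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ve}{\varepsilon}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\cseg}{\mathcal{C}^{\mathrm{seg}}}
\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Capacity of Finite-Buffer Erasure Line Networks\\ up to a Constant Factor in Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single flow over a line network with independent memoryless erasure links, lossless hop-by-hop acknowledgements and finite buffers. Erasure probabilities and buffer sizes may vary arbitrarily along the line. Pooling the buffers inside a segment of consecutive links gives a closed-form upper bound on the capacity. We prove that the smallest of these bounds becomes achievable when every buffer is multiplied by an absolute constant. The constant is large, but it does not depend on the number of hops, the erasure probabilities or the buffer sizes. For every target rate $R$ below the min-cut, we deduce an explicit allocation that achieves $R$ with total memory within a constant factor of the minimum. Its mean first-come first-serve delay is within a factor $O(1/R)$ of that of the best allocation achieving $R$. Finally, we show that neither the rate-based iterative estimate of Vellambi, Torabkhani and Fekri nor the two-hop bounds for all pairs of links determine the required memory up to a constant factor.
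\end{abstract}

\section{Introduction}

A line of relays with unlimited storage carries every rate below that of its worst link. With finite storage, a link also loses transmission opportunities whenever the node behind it is empty or the node ahead of it is full. These losses spread in both directions, so that distant links can limit each other. A designer would like to know which rates a given set of buffers supports, where memory should be placed, and what delay results.

Lun \emph{et al.}~\cite{Lun} analyzed a two-hop erasure network with finite memory. Vellambi, Torabkhani and Fekri~\cite{VTF,VTFj} posed the questions above for any number of hops. They expressed the capacity through a Markov chain with exponentially many states, and proposed an iterative estimate and a rule for allocating memory. Their evidence for the accuracy of the estimate comes from simulations. The rigorous bounds in~\cite{VTFj} still require solving a chain of exponential size.

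The same problem has a long history in queueing theory and manufacturing. Decomposition into two-station systems is the standard tool for evaluation~\cite{Gershwin,DF} and for buffer allocation~\cite{GS}. Design rules built from pairs of machines~\cite{CHM} and learned estimators~\cite{Vespoli} have been tested numerically. Rigorous bounds have been obtained from product-form modifications~\cite{vDL}, from linear programs~\cite{KSK}, and, for three servers, from a decomposition~\cite{SJ}. Martin~\cite{Martin} used maximum-weight paths to study arbitrarily long lines of identical servers. We know of no earlier formula that determines the required memory up to a fixed factor for all lengths, link qualities and target rates.

We give such a formula for the model of~\cite{VTF}. Write $\mcc(\mce,\mcm)$ for the capacity with erasure probabilities $\mce$ and buffer sizes $\mcm$. The results are the following.
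\begin{itemize}
\item[1.] Detach a segment of consecutive links and let its nodes share their buffers. Let $\cseg$ be the least throughput obtained in this way. We prove that
\[
\mcc(\mce,\mcm)\le \cseg(\mce,\mcm)\le \mcc(\mce,K\mcm)
\]
for an absolute constant $K$. Thus the worst segment plays the part that the worst link plays when buffers are infinite.
\item[2.] We give an explicit allocation for any rate $R$ below the min-cut. Its total memory is optimal up to an absolute factor, and its mean delay is optimal among allocations up to a factor $O(1/R)$.
\item[3.] We show that the estimate of~\cite{VTF} can predict a loss exponentially small in the buffer size $m$ when the true loss is at least of order $1/m$. Testing all pairs of links can also underestimate the required memory by an unbounded factor.
\end{itemize}
Our proof gives $K=8196$, which we have not tried to optimize. The results therefore describe how memory must scale, and do not replace numerical estimates for small networks.

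The first inequality in item 1 rests on familiar ideas. Pooling increases throughput~\cite{SZ}, and closed cyclic networks have product form~\cite{GN,PR}. The new part is the second inequality. The links can have any number of different orders of spare capacity, and the constant must not grow with that number. We split a maximum-weight path problem into one problem for each order, in the manner of chaining~\cite{Talagrand}. The segment bounds then provide the condition under which the buffers can be divided among these problems.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:analysis} proves the capacity theorem. Section~\ref{sec:delay} bounds the delay from below. Section~\ref{sec:local} examines local estimates, Section~\ref{sec:trade} gives the allocation, and Section~\ref{sec:conc} concludes.

\section{Problem Statement and Network Model}\label{sec:model}

The network has nodes $v_0,\ldots,v_h$, where $h\ge2$. Link $i$ joins $v_{i-1}$ to $v_i$ and has erasure probability $\ve_i\in(0,1)$. Let $X_i(t)=0$ if link $i$ erases in epoch $t$, and $X_i(t)=1$ otherwise. These variables are independent, with means $p_i=1-\ve_i$. For $0<i<h$, node $v_i$ can store $m_i\ge1$ packets. We write $\mce=(\ve_1,\ldots,\ve_h)$ and $\mcm=(m_1,\ldots,m_{h-1})$. The source always has packets and the destination always has room.

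In each epoch a nonempty node transmits its oldest packet and deletes it if the next node acknowledges storing it. The node then stores an arriving packet if it has room. Acknowledgements are never lost. Let $N_i(t)$ count the packets accepted over link $i$ up to epoch $t$. Then
\begin{equation}\label{rec}
N_i(t)=\min\{N_i(t-1)+X_i(t),\ N_{i-1}(t-1),\ N_{i+1}(t)+m_i\},
\end{equation}
where the second term is absent for $i=1$ and the third for $i=h$. Unless stated otherwise, $N_i(0)=0$.

The occupancies $n_i=N_i-N_{i+1}$ form a finite Markov chain. The empty state is reachable from every state, so the stationary distribution is unique. We define $\mcc=\mcc(\mce,\mcm)=\lim_t \E N_i(t)/t$, which is the same for all $i$. The scheme above is the rate-optimal scheme of~\cite{VTF,VTFj}, and we follow those papers in calling $\mcc$ the capacity.

The delay of a packet is the number of epochs from its first transmission by the source through its delivery. Let $Q$ be the stationary mean of $\sum_i n_i$. By Little's law, the mean delay is
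\begin{equation}\label{little}
D(\mce,\mcm)=(1+Q)/\mcc .
\end{equation}

We use the following notation. We put $\ol x=1-x$, and all constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A \emph{segment} is a set of links $I=[i,j]=\{i,\ldots,j\}$ with $i<j$. Its inner nodes are $v_i,\ldots,v_{j-1}$, and $m(I)=m_i+\cdots+m_{j-1}$. We use the same convention for other vectors indexed by nodes. A \emph{worst} link of a set is one with the largest erasure probability.

For a rate $0<R<p_l$, define
\[
\theta_l=\ln\frac{p_l\ol R}{\ve_l R},\qquad b_l=\frac1{\theta_l},\qquad a_l=\frac{1}{e^{\theta_l}-1}=\frac{R\ve_l}{p_l-R}.
\]
For $\theta_i\le\theta_j$, let $\mu_{ij}=\mu_{ji}$ be the average of $1/(e^x-1)$ over $[\theta_i,\theta_j]$. It equals $a_i$ if the endpoints coincide, and in general
\begin{equation}\label{mu}
(\theta_j-\theta_i)\mu_{ij}=\ln\frac{1-e^{-\theta_j}}{1-e^{-\theta_i}}=\ln\frac{1-R/p_j}{1-R/p_i}.
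\end{equation}
We have $\frac1x-\frac12\le\frac1{e^x-1}\le\frac1x$ for $x>0$, and $\frac{\ln y}{1-1/y}\le1+\ln y$ for $y>1$. Hence
\begin{equation}\label{ab}
b_l-\tfrac12\le a_l\le b_l,\qquad b_j\ln\frac{b_i}{b_j}-\tfrac12\le\mu_{ij}\le b_j\Big(1+\ln\frac{b_i}{b_j}\Big).
\end{equation}
Finally, list the values $b_l$, $l\in I$, as $b_{(1)}\ge b_{(2)}\ge\cdots$, and set
\begin{equation}\label{psi}
\Psi_R(I)=\sum_{k=2}^{|I|}\big(1+b_{(k)}\big)+b_{(2)}\ln\frac{b_{(1)}}{b_{(2)}} .
\end{equation}
This will turn out to be the order of the memory that $I$ needs. Note that
\begin{equation}\label{psiup}
|I|-1\le\Psi_R(I)\le |I|-1+\sum_{l\in I}b_l .
\end{equation}

\section{Finite-Buffer Analysis}\label{sec:analysis}

We first derive a necessary condition from each segment. We then show that these conditions together are sufficient, up to a constant.

\subsection{Pooled Segments}

Put $x_l=\ve_l/p_l$. For a segment $I$ with $d=m(I)$, define
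\[
\sum_{n\ge0}g_I(n)z^n=\frac{(1+z)^{|I|-2}}{\prod_{l\in I}(1-x_lz)},\qquad
\mcc_I=\frac{g_I(d-1)}{g_I(d-1)+g_I(d)},\qquad
\cseg(\mce,\mcm)=\min_I\mcc_I .
\]

\begin{lem}\label{lem:pool}
Every segment satisfies $\mcc\le\mcc_I<\min_{l\in I}p_l$. If $h=2$, then $\mcc=\mcc_{[1,2]}$.
\end{lem}
\begin{IEEEproof}
Number the links of $I$ as $1,\ldots,k$. Define the pooled system by $\tilde N(0)=0$ and
\begin{align*}
\tilde N_l(t)&=\min\{\tilde N_l(t-1)+X_l(t),\ \tilde N_{l-1}(t-1)\},\qquad 2\le l\le k,\\
\tilde N_1(t)&=\min\{\tilde N_1(t-1)+X_1(t),\ \tilde N_k(t)+d\}.
\end{align*}
The true counts satisfy these relations with $\le$ in place of equality. By induction $N\le\tilde N$, with equality if $h=2$.

Let $y_l=\tilde N_{l-1}-\tilde N_l$ for $l\ge2$, and let $y_1=d-\sum_{l\ge2}y_l$ count the free slots. Put $f_l(0)=1$ and $f_l(n)=x_l^n/\ve_l=x_l^n+x_l^{n-1}$ for $n\ge1$. We claim that the weights $\pi(y)=x_1^{y_1}\prod_{l\ge2}f_l(y_l)$ are stationary.

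Fix a new state $y'$, and let $Y_l\in\{0,1\}$ be the increments of $\tilde N_l$ leading to it. The old state is $y_l=y'_l-Y_{l-1}+Y_l$, where $Y_0=Y_k$. For $l\ge2$ we need $Y_{l-1}\le y_l'$, and then
\[
f_l(y_l)\Pr[Y_l\mid y_l]=x_l^{\,y_l'-Y_{l-1}}
\]
for either value of $Y_l$. The remaining factor $x_1^{y_1}\Pr[Y_1\mid y_1,Y_k]$ is the only one that depends on $Y_k$. Its sum over the feasible values of $Y_k$ is
\[
\begin{cases}
p_1\big(x_1^{y_1'+1}+x_1^{y_1'}\big)&\text{if }Y_1=1,\\
\ve_1\big(x_1^{y_1'}+x_1^{y_1'-1}\big)&\text{if }Y_1=0,\ y_1'>0,\\
1&\text{if }Y_1=0,\ y_1'=0 .
\end{cases}
\]
Each of these equals $x_1^{y_1'}$. Summing the other factors over $Y_1,\ldots,Y_{k-1}$ gives $\prod_{l\ge2}f_l(y_l')$, which proves the claim.

The empty state is reachable from every state, so $\pi$ is unique up to scaling. The generating functions of $f_l(n)$ and of $p_kf_k(n)\mathbf 1\{n>0\}$ are $(1+z)/(1-x_lz)$ and $z/(1-x_kz)$. Hence the throughput $p_k\Pr[y_k>0]$ equals $\mcc_I$. Since $\pi$ has full support, each link is starved or blocked with positive probability. Thus $\mcc_I<p_l$.
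\end{IEEEproof}

The next lemma turns this bound into a memory requirement. Part (b) uses the recursion of mean value analysis~\cite{RL}.

\begin{lem}\label{lem:need}
If $0<R\le\mcc_I$, then
\begin{itemize}
\item[(a)] $m(I)\ge\mu_{ij}$ for all distinct $i,j\in I$;
\item[(b)] $m(I)\ge\sum_{l\in I}a_l-\max_{l\in I}a_l$;
\item[(c)] $m(I)\ge\Psi_R(I)/4$.
\end{itemize}
Moreover, for $h=2$ and $0<R<\min(p_1,p_2)$, the numbers $\mcc-R$ and $m_1-\mu_{12}$ have the same sign.
\end{lem}
\begin{IEEEproof}
Let $d=m(I)$ and $u_l=e^{-\theta_l}=x_lR/\ol R$. Let $P_n$ be the coefficients of
\[
P(z)=(1+zR/\ol R)^{|I|-2}\prod_{l\in I}(1-u_lz)^{-1}.
\]
Then $\mcc_I-R$ has the sign of $P_{d-1}-P_d$.

Let $F$ be the product of a nonempty set of the factors $(1-u_lz)^{-1}$. Its coefficients $F_n$ are positive and log-concave. Suppose $F_d>F_{d-1}$. Then $F_n>F_{n-1}$ for $0\le n\le d$, where $F_{-1}=0$. Since $P/F$ has nonnegative coefficients and constant term $1$, this gives $P_d>P_{d-1}$, a contradiction. Hence $F_d\le F_{d-1}$.

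Take the two factors $i,j$. If $u_i>u_j$, then $F_n=(u_i^{n+1}-u_j^{n+1})/(u_i-u_j)$. So $F_{d-1}-F_d$ has the sign of $u_i^d(1-u_i)-u_j^d(1-u_j)$, which by~\eqref{mu} is the sign of $d-\mu_{ij}$. If $u_i=u_j$, the same conclusion follows from $F_n=(n+1)u_i^n$. This proves (a) and the last assertion.

Now take all the factors $(1-u_lz)^{-1}$, and put $q_l(n)=\sum_{r=1}^nu_l^rF_{n-r}/F_n$. Logarithmic differentiation of $F$ gives $\sum_lq_l(n)=n$. By log-concavity, the increments $\Delta_l=q_l(d)-q_l(d-1)$ are nonnegative, and they sum to $1$. Also,
\[
q_l(d)=u_l\frac{F_{d-1}}{F_d}\big(1+q_l(d-1)\big)\ge u_l\big(1+q_l(d)-\Delta_l\big).
\]
Thus $q_l(d)\ge a_l(1-\Delta_l)$, and summing over $l$ proves (b).

Finally, (a), (b) and~\eqref{ab} give $\Psi_R(I)\le\frac32(|I|-1)+2d+\frac12$. This is at most $4d$ because $d\ge|I|-1\ge1$.
\end{IEEEproof}

\subsection{Routes}

For the converse direction, fix $0<R<\min_lp_l$. A \emph{route} consists of a sequence of links $\ell_1,\ldots,\ell_r$ with $|\ell_{k+1}-\ell_k|=1$ and integer times $0=t_0\le t_1\le\cdots\le t_r$. In each epoch $t\in(t_{k-1},t_k]$ the route is on link $\gamma(t)=\ell_k$. A stay may have zero length.

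Given nonnegative \emph{tolls} $w=(w_1,\ldots,w_{h-1})$, each step between links $l$ and $l+1$ costs $w_l$. The \emph{gain} of a route is $\sum_{t\le t_r}(R-X_{\gamma(t)}(t))$ minus the tolls paid. Let $H_i(w)$ be the supremum of the gains of all routes starting on link $i$. The following is a form of the usual path representation of queues with blocking~\cite{Martin}.

\begin{lem}\label{lem:route}
If $w_l=(m_l-1)/2$, then $Rt-\E N_1(t)\le\E H_1(w)$ for every $t$.
\end{lem}
\begin{IEEEproof}
Unfold~\eqref{rec} from $N_1(t)$, following a minimizing term until time $0$ is reached. From $N_i(t')$ there are three kinds of step. The first stays on link $i$, uses epoch $t'$ and adds $X_i(t')$. The second moves upstream, uses epoch $t'$ and adds $0\ge X_i(t')-1$. In both cases we set $\gamma(t')=i$. The third moves downstream, uses no epoch and adds $m_i$.

Suppose $v_l$ is crossed $d_l$ times downstream and $d_l'$ times upstream. We start on link $1$, so $d_l'\le d_l$. Therefore
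\[
N_1(t)\ge\sum_{t'\le t}X_{\gamma(t')}(t')+\sum_l(m_ld_l-d_l')\ge\sum_{t'\le t}X_{\gamma(t')}(t')+\sum_lw_l(d_l+d_l').
\]
Thus $Rt-N_1(t)$ is at most the gain of a route that reads the epochs in reverse order. Reversal preserves the law of the erasures.
\end{IEEEproof}

It remains to show that $\E H_1(w)$ is finite. A single Chernoff parameter does not suffice for this. It would have to be at most of order $\min_l\theta_l$, which is too small to control the number of routes among the better links. We therefore use a separate parameter for each scale.

\subsection{Dividing the Buffers Among Scales}

Let the \emph{label} $\lambda_l$ be the largest number of the form $2^k$, $k\in\mathbb Z$, not exceeding $\theta_l$. Then $b_l\le1/\lambda_l<2b_l$. Let $\Lambda$ be the set of labels. For $\lambda\in\Lambda$, put $S_\lambda=\{l:\lambda_l\le\lambda\}$. A \emph{$\lambda$-gap} is a segment whose two ends are consecutive elements of $S_\lambda$. For $l\in S_\lambda$, define
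\[
\rho_\lambda(l)=\begin{cases}1+1/\lambda,&\lambda_l=\lambda,\\ \lambda^{-1}\log_2(\lambda/\lambda_l),&\lambda_l<\lambda .\end{cases}
\]
Then $\lambda\rho_\lambda(l)\ge1$. For a label $\lambda'\ge\lambda_l$, summing over powers of two gives
\begin{equation}\label{rhosum}
\sum_{\lambda\ge\lambda'}\rho_\lambda(l)\le1+\frac{3+2\log_2(\lambda'/\lambda_l)}{\lambda'} .
\end{equation}

\begin{lem}\label{lem:split}
Suppose $w(I)\ge1024\,\Psi_R(I)$ for every segment. Then there are nonnegative vectors $w^\lambda$, $\lambda\in\Lambda$, such that $\sum_\lambda w^\lambda\le w$ and
\begin{equation}\label{demand}
w^\lambda([i,j])=32\big(\rho_\lambda(i)+\rho_\lambda(j)\big)\quad\text{for every $\lambda$-gap }[i,j].
\end{equation}
The sum of all their entries is at most $1024\,\Psi_R([1,h])$.
\end{lem}
\begin{IEEEproof}
Regard the right side of~\eqref{demand} as a demand of the pair $(\lambda,[i,j])$. It must be met by the inner nodes of $[i,j]$, and node $v_l$ has supply $w_l$.

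We bound the total demand of the gaps contained in a segment $I$. For each $\lambda$, a link is an end of at most two $\lambda$-gaps. By~\eqref{rhosum}, every link has $\sum_\lambda\rho_\lambda(l)\le1+6b_l$. For one worst link of $I$ we use a different bound. A $\lambda$-gap in $I$ contains two links of $S_\lambda$, so $\lambda$ is at least the label $\lambda'$ of the second worst link of $I$. With this $\lambda'$, the sum~\eqref{rhosum} for the worst link is at most
\[
1+2b_{(2)}\Big(3+2\log_2\frac{2b_{(1)}}{b_{(2)}}\Big)\le1+10b_{(2)}+6b_{(2)}\ln\frac{b_{(1)}}{b_{(2)}} .
\]
The total demand in $I$ is therefore at most $32\cdot2\cdot16\,\Psi_R(I)=1024\,\Psi_R(I)\le w(I)$.

Now take any family of demands. The nodes that can serve them split into maximal runs of consecutive nodes. Each run is the set of inner nodes of a segment, and each gap of the family lies in one of these segments. So the family demands no more than these nodes can supply. By the supply--demand form of the max-flow min-cut theorem~\cite{Gale}, all demands can be met at once. Let $w^\lambda_l$ be the amount that $v_l$ gives to $\lambda$-gaps.
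\end{IEEEproof}

\subsection{A Single Scale}\label{sec:single}

Put $p(\theta)=Re^\theta/(\ol R+Re^\theta)$, so that $p_l=p(\theta_l)$. In this subsection we assume that $X_l(t)$ has mean $p(\lambda_l)$. We also add an independent Bernoulli sequence $X_0(t)$ of mean $R=p(0)$ and give it the label $0$. Set
\[
\delta_\lambda=R\ol R\,\lambda^2e^{-\lambda}/32 .
\]

Fix $\lambda\in\Lambda$ and a sequence $J=(j_1,\ldots,j_r)$ in $S_\lambda$. Call the index $k$ \emph{active} if $j_k$ has label $\lambda$, and \emph{passive} otherwise. Let $i_k$ be the last of $j_1,\ldots,j_k$ with label below $\lambda$, or $0$ if there is none. Define the \emph{income}
\begin{equation}\label{income}
\xi_k(t)=\begin{cases}X_{i_k}(t)-X_{j_k}(t)+4\delta_\lambda/\lambda,&k\text{ active},\\ -4\delta_\nu/\lambda,&k\text{ passive and }\lambda_{j_k}=\nu,\end{cases}
\end{equation}
and put
\[
G_\lambda(J)=\sup_{0=t_0\le\cdots\le t_r}\ \sum_{k=1}^r\ \sum_{t_{k-1}<t\le t_k}\xi_k(t).
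\]

\begin{lem}\label{lem:scale}
With $\phi=\lambda/8$, we have $\E e^{\phi G_\lambda(J)}\le\prod_{k=1}^re^{3\lambda\rho_\lambda(j_k)}$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: Independence.} We replace shared variables by independent copies, as in~\cite{BK}. By monotone convergence, it is enough to justify this when $t_r$ is bounded.

Fix an epoch $t$ and condition on the incomes of all other epochs. Each choice of times uses at most one of $\xi_1(t),\ldots,\xi_r(t)$. So the event $\{G_\lambda(J)\le x\}$ is either empty or of the form $\bigcap_k\{\xi_k(t)\le c_k\}$. Every $\xi_k(t)$ is a nondecreasing function of the independent variables $X_i(t)$ with $\lambda_i<\lambda$ and $-X_j(t)$ with $\lambda_j=\lambda$. Decreasing events of independent variables are positively correlated~\cite{Harris}, so the intersection has probability at least $\prod_k\Pr[\xi_k(t)\le c_k]$. Making the $\xi_k(t)$ independent therefore makes $G_\lambda(J)$ stochastically larger. We do this for each epoch in turn.

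For active $k$ we have $\lambda_{i_k}\le\lambda/2$. We may thus enlarge the active incomes further, so that each has the law of
\[
\xi=X'-X+4\delta/\lambda,\qquad\delta=\delta_\lambda .
\]
Here $X'$ and $X$ are independent Bernoulli variables with means $p(\lambda/2)$ and $p(\lambda)$.

\emph{Step 2: Moments.} Let $\beta=\Pr[X'-X=-1]$. Then $\Pr[X'-X=1]=\beta e^{-\lambda/2}$, and $R\ol Re^{-\lambda/2}\le\beta\le R\ol Re^{\lambda}$. Using $1-e^{-x}\ge xe^{-x}$, we get
\[
\E e^{2\phi(X'-X)}=1-\beta(1-e^{-\lambda/4})^2\le1-2\delta .
\]
It follows that $\E e^{2\phi\xi}\le e^{-\delta}$ and $\E e^{\phi\xi}\le e^{-\delta/2}$. Let $\tau=\lceil1/\delta\rceil\le2/\delta$. Since $0\le-\E\xi\le\beta\lambda/2$, we also have
\begin{equation}\label{drift}
2\phi\tau|\E\xi|\le8e^{2\lambda}.
\end{equation}

\emph{Step 3: Blocks of time.} Put $Z_k(t)=\sum_{t'\le t}\xi_k(t')$ and $B_n=\{n\tau,\ldots,(n+1)\tau-1\}$. Let
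\[
W_k(n)=\max\{Z_k(t')-Z_k(t):\ t\in B_0,\ t'\in B_n,\ t\le t'\}.
\]
Bound the supremum in $e^{\phi G_\lambda(J)}$ by a sum over the blocks that contain $t_1,\ldots,t_r$. The walks $Z_k$ are independent and have stationary increments. Hence
\[
\E e^{\phi G_\lambda(J)}\le\prod_k\kappa_k,\qquad\kappa_k=\sum_{n\ge0}\E e^{\phi W_k(n)} .
\]

Let $k$ be passive, with label $\nu\le\lambda/2$. Then $W_k(0)=0$, and $\phi W_k(n)\le-(n-1)\tau\delta_\nu/2$ for $n\ge1$. Since $\tau\delta_\nu\ge\delta_\nu/\delta_\lambda\ge(\nu/\lambda)^2$, we obtain
\[
\kappa_k\le2+2(\lambda/\nu)^2\le(\lambda/\nu)^4\le e^{3\lambda\rho_\lambda(j_k)} .
\]

Let $k$ be active. The process $e^{2\phi Z_k}$ is a supermartingale. So $V=\sup_tZ_k(t)$ satisfies $\Pr[V\ge x]\le e^{-2\phi x}$, and $\E e^{\phi V}\le2$. For $n\ge1$, cutting at times $\tau$ and $n\tau$ writes $W_k(n)$ as a sum of three independent terms. The outer two are stochastically at most $V$, and the middle one is a sum of $(n-1)\tau$ incomes. Thus
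\[
\sum_{n\ge1}\E e^{\phi W_k(n)}\le\frac{4}{1-e^{-1/2}}<11 .
\]
For $n=0$, we have $W_k(0)=\max_{t<\tau}U(t)$, where $U(0)=0$ and $U(t)=(U(t-1)+\xi_k(t))^+$. The function $f(x)=e^{2\phi x}-1-2\phi x$ satisfies $0\le f(x^+)\le f(x)$. Therefore $f(U)$ grows by at most $2\phi|\E\xi|$ per epoch in conditional mean. Optional stopping and~\eqref{drift} give $\Pr[W_k(0)\ge x]\le8e^{2\lambda}/f(x)$ for $x>0$. When $y=e^{\phi x}\ge3$, we have $f(x)\ge y^2/2$. Consequently
\[
\E e^{\phi W_k(0)}\le4e^\lambda+\int_{4e^\lambda}^\infty\frac{16e^{2\lambda}}{y^2}\,dy=8e^\lambda .
\]
Hence $\kappa_k\le19e^\lambda\le e^{3(1+\lambda)}=e^{3\lambda\rho_\lambda(j_k)}$.
\end{IEEEproof}

\subsection{Combining the Scales}

\begin{lem}\label{lem:main}
If $w(I)\ge1024\,\Psi_R(I)$ for every segment, then $\E H_1(w)=O\big(\sum_l(1+b_l)\big)$. This also holds for a line with a single link, where there are no segments or tolls.
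\end{lem}
\begin{IEEEproof}
We make three changes, none of which decreases $\E H_1$. We replace $w$ by the sum $\sum_\lambda w^\lambda$ from Lemma~\ref{lem:split}. We lower the mean of each $X_l$ to $p(\lambda_l)$, keeping the original values of $b_l$. Lastly, we replace $R$ in the gain by $X_0(t)$, which is justified by Jensen's inequality. We are now in the setting of Section~\ref{sec:single}.

Let $s$ be a worst link. A route from link $1$ can be preceded by a walk from $s$ that takes no time, so $H_1\le H_s+\sum_lw_l$. The last sum is $O(\sum_l(1+b_l))$ by Lemma~\ref{lem:split} and~\eqref{psiup}. It remains to bound $\E H_s$.

Take a route from $s$. For each $\lambda\in\Lambda$, list its visits to $S_\lambda$ and merge consecutive repetitions. This gives a sequence $J_\lambda=(j_1,\ldots,j_r)$ with $j_1=s$, in which consecutive terms are the ends of a $\lambda$-gap. The route crosses each of these gaps in turn. By~\eqref{demand}, it pays at least $32\sum_{k\ge2}\rho_\lambda(j_k)$ in the tolls $w^\lambda$.

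Let $\gamma_\lambda(t)$ be the link of $S_\lambda$ most recently visited as of epoch $t$, counting the current link. Let $\lambda^-$ be the predecessor of $\lambda$ in $\Lambda\cup\{0\}$, and put $\gamma_0(t)=0$. Then
\begin{equation}\label{tele}
X_0(t)-X_{\gamma(t)}(t)=\sum_{\lambda\in\Lambda}\big(X_{\gamma_{\lambda^-}(t)}(t)-X_{\gamma_\lambda(t)}(t)\big).
\end{equation}
Compare the term for $\lambda$ with the income~\eqref{income} at the current index of $J_\lambda$. If that index is active, the income equals the term plus $4\delta_\lambda/\lambda$. If it is passive with label $\nu$, the term is zero and the income is $-4\delta_\nu/\lambda$. In the latter case $\gamma_\nu(t)=\gamma_\lambda(t)$, so the current index of $J_\nu$ is active. Its surplus covers all such deficits, because the labels are powers of two:
\[
\sum_{\lambda>\nu}4\delta_\nu/\lambda\le4\delta_\nu/\nu .
\]
So~\eqref{tele} is at most the sum of the incomes over all scales. We conclude that
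\[
H_s\le\sum_{\lambda\in\Lambda}H^\lambda,\qquad H^\lambda=\sup_J\Big(G_\lambda(J)-32\sum_{k\ge2}\rho_\lambda(j_k)\Big),
\]
where $J$ ranges over nearest-neighbor walks on $S_\lambda$ starting at $s$.

There are at most $2^{r-1}$ such walks with $r$ terms. Since $32\phi=4\lambda$ and $\lambda\rho_\lambda\ge1$, Lemma~\ref{lem:scale} gives
\[
\E e^{\phi H^\lambda}\le e^{3\lambda\rho_\lambda(s)}\sum_{r\ge1}(2/e)^{r-1}\le4e^{3\lambda\rho_\lambda(s)} .
\]
By Jensen's inequality, $\E H^\lambda\le36\rho_\lambda(s)$. Now~\eqref{rhosum} yields $\E H_s\le36(1+6b_s)$.
\end{IEEEproof}

We can now state the main result. Let $K_0=2049$ and $K=4K_0$.

\begin{thm}\label{thm:cap}
For every line network of Section~\ref{sec:model} and every $0<R<\min_lp_l$, the following hold.
\begin{itemize}
\item[(a)] If $\mcc(\mce,\mcm)\ge R$, then $m(I)\ge\Psi_R(I)/4$ for every segment $I$.
\item[(b)] If $m(I)\ge K_0\Psi_R(I)$ for every segment $I$, then $\mcc(\mce,\mcm)\ge R$.
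\end{itemize}
Moreover,
\begin{equation}\label{sandwich}
\mcc(\mce,\mcm)\le\cseg(\mce,\mcm)\le\mcc(\mce,K\mcm).
\end{equation}
\end{thm}
\begin{IEEEproof}
Part (a) and the first inequality in~\eqref{sandwich} follow from Lemmas~\ref{lem:pool} and~\ref{lem:need}.

For (b), let $w_l=(m_l-1)/2$. By~\eqref{psiup}, $w(I)\ge(m(I)-\Psi_R(I))/2\ge1024\,\Psi_R(I)$. Lemmas~\ref{lem:route} and~\ref{lem:main} show that $Rt-\E N_1(t)$ is bounded above. Hence $\mcc\ge R$.

Finally, take $R=\cseg(\mce,\mcm)$, which lies in $(0,\min_lp_l)$ by Lemma~\ref{lem:pool}. Lemma~\ref{lem:need} gives $Km(I)\ge K_0\Psi_R(I)$ for every $I$. So (b) applies to $K\mcm$.
\end{IEEEproof}

\begin{cor}
Inequality~\eqref{sandwich} also holds for a saturated line of exponential servers with arbitrary positive rates and blocking before service. Here $\mcc_I$ is the throughput of the closed cycle formed by the servers of $I$ with $m(I)$ customers.
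\end{cor}
\begin{IEEEproof}
Let $p_l$ be $\epsilon$ times the rate of server $l$, and let $\epsilon\to0$. The off-diagonal transition probabilities, divided by $\epsilon$, converge to the transition rates of the exponential line. The same is true for each pooled segment. The limiting chains are finite and irreducible, so the stationary distributions converge. Divide~\eqref{sandwich} by $\epsilon$ and pass to the limit.
\end{IEEEproof}

\section{Mean Packet Delay}\label{sec:delay}

A buffer adds to the delay only when it is occupied, so delay needs its own lower bound. Fix a worst link $s$ of the network, and define
\[
\Gamma^-=\max_{i<s}b_i\ln\frac{b_s}{b_i},\qquad\Gamma^+=\max_{i>s}b_i\ln\frac{b_s}{b_i},\qquad\Phi_R=\sum_{l\ne s}b_l+\Gamma^- .
\]
An empty maximum is zero. Only the upstream logarithmic term enters $\Phi_R$.

\begin{thm}\label{thm:delay}
There is an absolute constant $c>0$ such that $\mcc(\mce,\mcm)\ge R>0$ implies
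\[
D(\mce,\mcm)\ge\max\{h,\ c\,(\Phi_R-h)/R\}.
\]
\end{thm}
\begin{IEEEproof}
A packet spends at least one epoch on each link, so $D\ge h$.

Put $\Phi'_R=\sum_{l\ne s}a_l+\max_{i<s}\mu_{is}$. By~\eqref{ab}, $\Phi'_R\ge\Phi_R-h$. The ratio $a_l/R=\ve_l/(p_l-R)$ increases with $R$. So does $\mu_{is}/R$, which is the average of $\ol p/(p-R)$ over $p\in[p_s,p_i]$ with $\ln(p/\ol p)$ uniform. By~\eqref{little}, it therefore suffices to prove $\Phi'_R=O(1+Q)$ for $R=\mcc$. We start the network in steady state and write $\eta_l=p_l-\mcc$.

\emph{Links with $a_l<16$.} For $l\ge2$ we have $\Pr[n_{l-1}>0]\ge\mcc/p_l$. Also $1\ge\mcc/p_l=a_l/(a_l+\ve_l)$ for all $l$. So these links contribute at most $17(1+Q)$ to $\sum a_l$.

\emph{Links with $a_l\ge16$.} Choose an integer $\tau_l$ such that $\sigma=\sqrt{p_l\ve_l\tau_l}$ lies in $[a_l/16,a_l/8]$. Let $Z$ be binomial with parameters $\tau_l$ and $p_l$. As $\sigma\ge1$, its fourth central moment is at most $4\sigma^4$. H\"older's inequality then gives $\E|Z-p_l\tau_l|\ge\sigma/2$. Since $p_l\ve_l\ge a_l\eta_l$,
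\[
\zeta_l:=\E(p_l\tau_l-Z)^+-\eta_l\tau_l\ge\frac\sigma4-\frac{\sigma^2}{a_l}\ge\frac{a_l}{128}.
\]
For the other links put $\tau_l=\zeta_l=0$.

Let $A(i,k;T)$ be the expected maximum of $\sum_{t\le T}(\mcc-X_{\gamma(t)}(t))$ over nondecreasing $\gamma$ with values in $\{i,\ldots,k\}$. We have $N_l\le N_{l-1}$ and $N_l(t)\le N_l(t-1)+X_l(t)$. So every nondecreasing $\gamma$ satisfies $N_h(T)\le N_1(0)+\sum_{t\le T}X_{\gamma(t)}(t)$. As $\E[N_h(T)-N_1(0)]=\mcc T-Q$, it follows that $Q\ge A(1,h;T)$ for all $T$.

We claim that if $i$ is a worst link of $\{i,\ldots,k\}$, then
\[
A(i,k;\tau_{i+1}+\cdots+\tau_k)\ge\zeta_{i+1}+\cdots+\zeta_k .
\]
This is trivial for $k=i$. Otherwise, let $j$ be a worst link of $\{i+1,\ldots,k\}$. By induction the claim holds for $\{i,\ldots,j-1\}$ and for $\{j,\ldots,k\}$, with durations $T_1$ and $T_2$, say. Let $Z$ count the successes of link $j$ during $(T_1,T_1+\tau_j]$, and choose $\gamma$ as follows.
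\begin{itemize}
\item If $Z<p_j\tau_j$, traverse the first set optimally for $T_1$ epochs, and then stay on $j$ for $\tau_j$ epochs.
\item Otherwise, stay on $i$ for $\tau_j$ epochs, and then traverse the first set optimally for $T_1$ epochs.
\end{itemize}
In both cases, traverse the second set optimally in the last $T_2$ epochs. The variable $Z$ is independent of the links in the first set, and $\eta_i\le\eta_j$. So the two traversals keep their expected values, and the extra stay contributes at least $\zeta_j$ in mean. This proves the claim.

Apply the mirror image of the claim to $\{1,\ldots,s\}$ and the claim itself to $\{s,\ldots,h\}$. Concatenating gives $Q\ge\sum_{l\ne s}\zeta_l$. Hence $\sum_{l\ne s}a_l=O(1+Q)$.

\emph{The logarithmic term.} Let $i<s$. If $\eta_i\le4\eta_s$, then $\ve_s=\ve_i+\eta_i-\eta_s$ gives $\mu_{is}\le a_s\le4a_i+3=O(1+Q)$.

Otherwise, put $\Delta=\theta_i-\theta_s$, $z=e^{-2\Delta}$ and $U=N_i-N_s\ge0$. Link $s$ wastes a success with probability $\eta_s$. If $U'$ is the next value of $U$, then
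\[
z^{U'}\ge z^{U+X_i-X_s}-(z^{-1}-1)\mathbf 1\{\text{link $s$ wastes a success}\}.
\]
A direct calculation gives $\E z^{X_i-X_s}-1=(z^{-1}-1)e^{-\Delta}(\eta_i-\eta_s)$. By stationarity,
\[
\E z^U\le\frac{e^\Delta\eta_s}{\eta_i-\eta_s}\le e^\Delta\sqrt{\eta_s/\eta_i}.
\]
Jensen's inequality and $\E U\le Q$ now give $\ln(\eta_i/\eta_s)\le(4Q+2)\Delta$. By~\eqref{mu}, $\mu_{is}\Delta\le\ln(\eta_i/\eta_s)$. Thus $\mu_{is}\le4Q+2$.
\end{IEEEproof}

\section{Results on Local Estimates}\label{sec:local}

We now show that two simpler approaches do not have the guarantee of Theorem~\ref{thm:cap}.

The iterative estimate $\mcc^*$ of~\cite{VTF}, called the rate-based estimate in~\cite{VTFj}, models each node $v_i$ as a two-hop network with buffer $m_i$. Its links have success probabilities $r_i$ and $p_{i+1}(1-p_{b,i+1})$, where $p_{b,i}$ is the blocking probability of $v_i$. The boundary values are $r_1=p_1$ and $p_{b,h}=0$. At the fixed point, each of these networks has throughput $\mcc^*$, and $\mcc^*=r_i(1-p_{b,i})$ for every $i$~\cite[Thm.~3]{VTFj}.

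\begin{prop}\label{prop:iter}
Let $h=3$, $p_1=p_3=p$, $p_2=p'>p$ and $m_1=m_2=m$. Then
\[
1-\frac{\mcc^*}{p}\le e\Big(\frac p{p'}\Big)^{m/2},\qquad\text{whereas}\qquad1-\frac{\mcc}{p}\ge\frac{\ol p}{2m+\ol p}.
\]
In particular, no constant $K'$ gives $\mcc^*(\mce,\mcm)\le\mcc(\mce,K'\mcm)$ for all $m$.
\end{prop}
\begin{IEEEproof}
Lemma~\ref{lem:need}(b) for $I=[1,3]$ and $R=\mcc$ gives $2m\ge\mcc\ol p/(p-\mcc)$. This is the second inequality.

The product of $r_2$ and $p'(1-p_{b,2})$ is $p'\mcc^*$. So the larger of them, say $q$, is at least $\sqrt{p'\mcc^*}$. The two-hop network with success probabilities $p$ and $q$ has capacity $\mcc^*<p$. Let $\theta$ and $\theta'$ be the exponents of these two links at $R=\mcc^*$. Then $\theta'\ge\ln(q/\mcc^*)\ge\kappa$, where $\kappa=\frac12\ln(p'/p)$.

The first inequality is trivial if $m\kappa\le1$, so assume $m\kappa>1$. By Lemma~\ref{lem:need}, $m$ equals the value of $\mu$ for this pair, which is at most $1/\min(\theta,\theta')$. Hence $\theta\le1/m$. Now~\eqref{mu} gives $1-\mcc^*/p\le e^{-m(\theta'-\theta)}\le e^{1-m\kappa}$.
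\end{IEEEproof}

The estimate fails here because it misses the interaction of two bad links across a good one. A natural repair is to test every pair of links against all the memory between them, that is, to require $m([i,j])\ge\mu_{ij}$ for all $i<j$. This is still not enough.

\begin{prop}
For each $R\in(0,1)$ there are arbitrarily long lines on which $O(h\log\log h)$ total memory passes all the pair tests, although rate $R$ requires $\Omega(h\log h)$.
\end{prop}
\begin{IEEEproof}
Let $h=2^n-1$ with $n\ge3$. Choose $p_l$ so that $b_l$ is the largest power of two dividing $l$. Then $\sum_lb_l=n2^{n-1}$ and $\max_lb_l=2^{n-1}$. By Theorem~\ref{thm:cap}(a), rate $R$ requires $\Omega(h\log h)$ memory.

Let $m_l=\lceil1+\ln n+(b_l+b_{l+1})/n\rceil$, which has total $O(h\log n)$. Distinct links with $b_j\le b_i$ satisfy $|i-j|\ge b_j$. So the memory between them is at least
\[
b_j(1+\ln n)+b_i/n\ge b_j\big(1+\ln(b_i/b_j)\big)\ge\mu_{ij},
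\]
where the last step is~\eqref{ab}.
\end{IEEEproof}

On a particular network, the factor needed in~\eqref{sandwich} can be far smaller than $K$. For $\mce=(0.5,0.4999,0.4998,0.4)$ and $\mcm=(5,5,5)$, the simulated capacity reported in~\cite{VTFj} is $0.435$. Here $\cseg\approx0.453$, while buffers $(3,3,3)$ give $\cseg\approx0.424$.

\section{Throughput, Delay and Memory Trade-offs}\label{sec:trade}

Theorem~\ref{thm:cap} reduces memory allocation to linear constraints, up to a constant factor. Given any nonnegative price per slot at each node, minimize the total price over real vectors with $m(I)\ge\Psi_R(I)$ for all segments. Then multiply by $K_0$ and round up. The result achieves $R$ by part (b). Since the constraints force $m_l\ge1$, part (a) shows that it costs at most $4(K_0+1)$ times the optimum.

For total memory, no optimization is needed. With $s$ and $\Gamma^\pm$ as in Section~\ref{sec:delay}, define $\mcm_R$ by
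\[
m_l=\begin{cases}
\lceil2K_0(1+b_{s-1}+\Gamma^-)\rceil,&l=s-1,\\
\lceil2K_0(1+b_{s+1}+\Gamma^+)\rceil,&l=s,\\
\lceil2K_0(1+b_l+b_{l+1})\rceil,&\text{otherwise.}
\end{cases}
\]

\begin{thm}\label{thm:alloc}
For every $\mce$ and $0<R<\min_lp_l$, the following hold.
\begin{itemize}
\item[(a)] $\mcc(\mce,\mcm_R)\ge R$.
\item[(b)] The total memory of $\mcm_R$ is $O(\Psi_R([1,h]))$. This is within an absolute factor of the minimum needed for rate $R$.
\item[(c)] $D(\mce,\mcm_R)=O((h+\Phi_R)/R)$. This is within a factor $O(1/R)$ of the mean delay of every allocation that achieves $R$, and within an absolute factor if $\Phi_R\ge2h$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) If $s\notin I$, then
\begin{equation}\label{spare}
m(I)\ge2K_0\Big(|I|-1+\sum_{l\in I}b_l\Big)\ge2K_0\Psi_R(I).
\end{equation}
If $s\in I$, consider the node next to $s$ on the side of the second worst link of $I$. It is an inner node of $I$, and its term $\Gamma^\pm$ covers the logarithm in~\eqref{psi}. Again $m(I)\ge2K_0\Psi_R(I)$. Theorem~\ref{thm:cap}(b) now applies.

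(b) The function $x(1+\ln(b_s/x))$ increases on $(0,b_s]$. So $\Gamma^\pm\le b_{(2)}(1+\ln(b_s/b_{(2)}))$, where $b_{(2)}$ refers to the whole line. This gives the upper bound. The lower bound is Theorem~\ref{thm:cap}(a).

(c) We show that $Q=O(h+\Phi_R)$. The buffers other than that of $v_s$ have total size $O(h+\Phi_R)$. So we may assume $s<h$, and need only bound $\E n_s$. Let $j$ be a worst link after $s$. If $\theta_j<4\theta_s$, then $\Gamma^+\le b_s\le4b_j$, and $m_s$ is itself small enough.

Otherwise, consider the line formed by links $s+1,\ldots,h$ at the higher rate $R'=p(\theta_j/2)$. Its exponents are $\theta_l-\theta_j/2\ge\theta_l/2$, so its values of $b_l$ at most double. By~\eqref{psiup} and~\eqref{spare}, its segments satisfy $m(I)\ge K_0\Psi_{R'}(I)$. Thus Lemma~\ref{lem:main} applies to this line with $w_l=(m_l-1)/2$.

Unfold~\eqref{rec} from $N_{s+1}(t)$ as in Lemma~\ref{lem:route}. Stop on first reaching link $s$ or time $0$, say at time $t'$. The last upstream step, if there is one, costs at most one extra packet. Hence
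\[
N_{s+1}(t)\ge N_s(t')+R'(t-t')-H'-1,
\]
where $H'$ is the largest gain at rate $R'$ of a time-reversed route from link $s+1$ in the shorter line. It follows that
\[
n_s(t)\le1+H'+\max_{t'\le t}\sum_{t'<t''\le t}\big(X_s(t'')-R'\big).
\]
By Lemma~\ref{lem:main}, $\E H'=O(h+\Phi_R)$. In the last term, replacing $R'$ by independent Bernoulli variables of mean $R'$ can only increase the expectation. The resulting walk has up and down probabilities in the ratio $e^{-\Delta}$, where $\Delta=\theta_j/2-\theta_s\ge\theta_j/4$. Its all-time maximum is geometric with mean $1/(e^\Delta-1)\le4b_j$. So $\E n_s(t)=O(h+\Phi_R)$ for all $t$.

The bound on $D$ now follows from~\eqref{little} and (a). The comparison with other allocations follows from Theorem~\ref{thm:delay}, using its second bound if $\Phi_R\ge2h$ and its first bound otherwise.
\end{IEEEproof}

Recall that $b_l$ is within $\frac12$ of $R\ve_l/(p_l-R)$. Every link except one worst link thus needs memory inversely proportional to its spare capacity, and the worst link adds only a logarithmic term. This need does not depend on whether a link has a neighbor of similar quality. In the example studied in~\cite{VTF}, extra memory helps mainly at the node whose incoming and outgoing rates are balanced. In the network of Proposition~\ref{prop:iter}, neither node has links of equal quality, yet the memory needed is of the same order as for a balanced node.

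\section{Conclusions}\label{sec:conc}

For line networks with independent memoryless erasures and lossless acknowledgements, the worst pooled segment determines the capacity up to an absolute factor in the buffer sizes. This yields an explicit allocation with order-optimal total memory. Its mean delay is also order-optimal among allocations when the target rate is bounded away from zero.

Our constant is large, and the sufficient condition of Theorem~\ref{thm:cap} can hold only when every buffer has at least $K_0$ slots. Finding the smallest constant in~\eqref{sandwich} remains open. It would also be of interest to know what replaces the segments for bursty erasures and for networks with several paths.

\begin{thebibliography}{99}
\bibitem{Lun} D. S. Lun, P. Pakzad, C. Fragouli, M. M\'edard, and R. Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in \emph{Proc. NetCod}, 2006.
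\bibitem{VTF} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Study of throughput and delay in finite-buffer line networks,'' arXiv:1103.1403, 2011.
\bibitem{VTFj} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1012.2628.
\bibitem{Gershwin} S. B. Gershwin, ``An efficient decomposition method for the approximate evaluation of tandem queues with finite storage space and blocking,'' \emph{Oper. Res.}, vol. 35, 1987.
\bibitem{DF} Y. Dallery and Y. Frein, ``On decomposition methods for tandem queueing networks with blocking,'' \emph{Oper. Res.}, vol. 41, 1993.
\bibitem{GS} S. B. Gershwin and J. E. Schor, ``Efficient algorithms for buffer space allocation,'' \emph{Ann. Oper. Res.}, vol. 93, 2000.
\bibitem{CHM} S.-Y. Chiang, A. Hu, and S. M. Meerkov, ``Lean buffering in serial production lines with nonidentical exponential machines,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol. 5, 2008.
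\bibitem{Vespoli} S. Vespoli, ``A Transformer that estimates the throughput of serial production lines from the processing-time distribution of each station,'' arXiv:2612.11536, 2026.
\bibitem{vDL} N. M. van Dijk and B. F. Lamond, ``Simple bounds for finite single-server exponential tandem queues,'' \emph{Oper. Res.}, vol. 36, 1988.
\bibitem{KSK} S. Kumar, R. Srikant, and P. R. Kumar, ``Bounding blocking probabilities and throughput in queueing networks with buffer capacity constraints,'' \emph{Queueing Syst.}, vol. 28, 1998.
\bibitem{SJ} J. G. Shanthikumar and M. A. Jafari, ``Bounding the performance of tandem queues with finite buffer spaces,'' \emph{Ann. Oper. Res.}, vol. 48, 1994.
\bibitem{Martin} J. B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Syst.}, vol. 41, 2002.
\bibitem{SZ} M. L. Spearman and M. A. Zazanis, ``Push and pull production systems: Issues and comparisons,'' \emph{Oper. Res.}, vol. 40, 1992.
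\bibitem{GN} W. J. Gordon and G. F. Newell, ``Closed queuing systems with exponential servers,'' \emph{Oper. Res.}, vol. 15, 1967.
\bibitem{PR} V. Pestien and S. Ramakrishnan, ``Features of some discrete-time cyclic queueing networks,'' \emph{Queueing Syst.}, vol. 18, 1994.
\bibitem{Talagrand} M. Talagrand, \emph{The Generic Chaining}. Springer, 2005.
\bibitem{RL} M. Reiser and S. S. Lavenberg, ``Mean-value analysis of closed multichain queuing networks,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{Gale} D. Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\bibitem{BK} J. van den Berg and H. Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol. 22, 1985.
\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
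\end{thebibliography}
\end{document}
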